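# Multiple load design of spatial structures of cubic symmetry: exact reduction and the limits of convex duality

Claude

*Autonomous unpublished manuscript*

The sum of the compliances of a spatial body under $N$ load cases is minimized over all nonhomogeneous materials of cubic symmetry. The unit cost is a positive combination $\alpha_1a+\alpha_2b+\alpha_3c$ of the three moduli. For every $N$ the problem is reduced exactly to a stress problem of linear growth. For bodies of revolution with axisymmetric supports and axisymmetric loads without torsion, and for $2\alpha_2\ge3\alpha_3$, it reduces further to an explicit convex problem involving the commutators of the stresses. This range of weights includes the trace cost and is sharp for that formula. For general data and $N\ge2$ no reduction to a convex problem of this type exists, whatever the weights. Finally, for the trace cost and $N\ge2$, we decide which of the eight elastic symmetry classes admit a convex reduction, and find for each class the sharp factor by which it can increase the optimal compliance.

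## 1. Introduction

This paper concerns the stiffest structure which can be made, at a given cost, of a material of cubic symmetry, when several loads act on it at different times. The moduli and the axes of the material are free at each point. Its Hooke tensor has the spectral form [Walpole 1984]

$$\mathbf C=a\mathbf J+b\mathbf L+c\mathbf M,\qquad a,b,c\ge0, \tag{1-1}$$

where, for an orthonormal frame $(n_1,n_2,n_3)$,

$$\mathbf J\tau=\tfrac13(\operatorname{tr}\tau)I,\quad \mathbf S\tau=\sum_i(n_i\cdot\tau n_i)\,n_i\otimes n_i,\quad \mathbf L\tau=\tau-\mathbf S\tau,\quad \mathbf M=\mathbf S-\mathbf J .$$

The tensors $\mathbf J,\mathbf L,\mathbf M$ are mutually orthogonal projections. The unit cost is $\alpha_1a+\alpha_2b+\alpha_3c$ with $\alpha_i>0$. The weights $(1,3,2)$ give the trace cost $\operatorname{tr}\mathbf C$.

For one load and total cost $\Lambda$, Czubacki and Lewiński [2015] showed that the least compliance is $Z^2/\Lambda$, where $Z$ is the infimum, over statically admissible stresses, of the integral of the norm

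$$\sqrt{\alpha_1/3}\,|\operatorname{tr}\tau|+\min(\sqrt{\alpha_2},\sqrt{\alpha_3})\,\|\operatorname{dev}\tau\| . \tag{1-2}$$

The dual problem maximizes the virtual work over displacements whose strains lie in a convex locking locus. The optimal tensor is always singular, and their Remark 2 poses the case of multiple loads as an open problem. The need to treat it is repeated in [Czubacki et al. 2017].

Convex reductions for multiple loads are known for arbitrary anisotropy [Czarnecki and Lewiński 2014] and for isotropy, with the Poisson ratio free or fixed; see [Lewiński 2021]. Bołbotowski and Lewiński [2022] gave a rigorous single load theory for any closed convex cone of Hooke tensors. These works do not cover classes with free axes, such as cubic symmetry or orthotropy, whose cones are not convex. Tyburec et al. [2026] study orthotropic design in the plane, and their results on its optimality concern one load.

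We consider the following problem:

> *Find the infimum of the sum of the compliances under $N$ given loads, over all integrable fields of cubic Hooke tensors of total cost $\Lambda$, and decide whether it is given by a pair of dual convex problems.*

Theorem 1 gives an exact stress formulation for all data, which contains (1-2). Theorem 2 shows that the dual problem determines the optimum up to a factor independent of $N$. These two steps are elementary. The main results are the following three.

(i) Let the data be axisymmetric without torsion, and let $2\alpha_2\ge3\alpha_3$. Then convex duality is exact for every $N$, and (1-2) is replaced by

$$\Phi(\tau)=\sqrt{\frac{\alpha_1}{3}\sum_k(\operatorname{tr}\tau_k)^2}+\sqrt{\alpha_3}\,\Bigg(\sum_k\|\operatorname{dev}\tau_k\|^2+\sqrt{\sum_{k,l}\|\tau_k\tau_l-\tau_l\tau_k\|^2}\Bigg)^{1/2}. \tag{1-3}$$

The formula can fail whenever $2\alpha_2<3\alpha_3$ (Theorem 3).

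(ii) For all weights and every $N\ge2$, no norm and no locking locus represents the optimum for all data. Counterexamples with self-equilibrated tractions exist on every domain (Theorem 4).

(iii) For the trace cost and $N\ge2$, convex duality is exact for all data in precisely four of the eight symmetry classes. Orthotropy gives the same infimum as arbitrary anisotropy, and cubic symmetry loses at most the sharp factor 3 (Theorem 5).

We use the following notation. The space of symmetric tensors of rank two is $\mathbb E^2_s$, and $X=(\mathbb E_s^2)^N$. For $\tau,\varepsilon\in X$ we put $\tau\cdot\varepsilon=\sum_k\tau_k\cdot\varepsilon_k$ and $\|\tau\|^2=\tau\cdot\tau$. Hooke tensors and the operator dev act on each component. The basis $e_1,e_2,e_3$ is orthonormal, and $u\odot v=\frac12(u\otimes v+v\otimes u)$. Frames differing only in order or signs are identified.

## 2. Optimum design problem

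Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. The support $\Gamma_2\subset\partial\Omega$ has positive area or is empty. Let $H$ be the space of fields in $H^1(\Omega;\mathbb R^3)$ vanishing on $\Gamma_2$. The loads $f_1,\dots,f_N$ are continuous linear forms on $H$. If $\Gamma_2=\emptyset$, they are assumed to vanish on rigid motions.

Let $V(\Omega)$ consist of those $v\in H^N$ whose strain $\varepsilon(v)$ is bounded, and put $f(v)=\sum_kf_k(v_k)$. The statically admissible stresses form the set

$$\Sigma(\Omega)=\Big\{\tau\in L^1(\Omega;X)\ \Big|\ \int_\Omega\tau\cdot\varepsilon(v)\,dx=f(v)\ \text{ for all } v\in V(\Omega)\Big\},$$

which is nonempty by Korn's inequality.

The admissible tensors form a cone $\mathcal H$, of one of two kinds:

- the cubic tensors (1-1), with $\operatorname{cost}\mathbf C=\alpha_1a+\alpha_2b+\alpha_3c$;
- the positive semidefinite tensors having at least a prescribed one of the eight elastic symmetries, in any orientation, with $\operatorname{cost}\mathbf C=\operatorname{tr}\mathbf C$.

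Sections 3 and 4 apply to both kinds, except where cubic symmetry is specified.

Put $\tau\cdot\mathbf C^{-1}\tau=\sup_\varepsilon(2\tau\cdot\varepsilon-\varepsilon\cdot\mathbf C\varepsilon)$. This is finite exactly when all $\tau_k$ lie in the range of $\mathbf C$. The total compliance and the optimal value are

$$Y(\mathbf C)=\inf_{\tau\in\Sigma(\Omega)}\int_\Omega\tau\cdot\mathbf C^{-1}\tau\,dx,\qquad J=\inf\Big\{Y(\mathbf C)\ \Big|\ \mathbf C\in L^1(\Omega;\mathcal H),\ \int_\Omega\operatorname{cost}\mathbf C\,dx=\Lambda\Big\}. \tag{2-1}$$

A weighted sum of compliances is obtained by rescaling the loads.

## 3. Elimination of design variables

Define

$$F(\tau)=\min\big\{(\tau\cdot\mathbf C^{-1}\tau)^{1/2}\mid \mathbf C\in\mathcal H,\ \operatorname{cost}\mathbf C=1\big\},\qquad Z=\inf_{\tau\in\Sigma(\Omega)}\int_\Omega F(\tau)\,dx. \tag{3-1}$$

The minimum exists by compactness and lower semicontinuity.

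For a fixed orientation the admissible tensors form a convex cone containing the identity, and the cost is linear on it. Since $\tau\cdot\mathbf C^{-1}\tau$ is jointly convex, the minimum at a fixed orientation is a norm of $\tau$. These norms are uniformly equivalent to $\|\tau\|$. Hence $F$ is Lipschitz, positively homogeneous, and bounded below by a positive multiple of $\|\tau\|$.

**Theorem 1.** *For all data and all $N$ we have $J=Z^2/\Lambda$. The infimum $J$ is attained if and only if $Z$ is attained. For cubic symmetry,*

$$F(\tau)=\sqrt{\alpha_1}\,\|\mathbf J\tau\|+\min_{m\in\{m_-(\tau),\,m_+(\tau)\}}\Big(\sqrt{\alpha_2(\|\operatorname{dev}\tau\|^2-m)}+\sqrt{\alpha_3m}\Big), \tag{3-2}$$

*where $m_-(\tau)$ and $m_+(\tau)$ are the least and greatest values of $\|\mathbf M\tau\|^2$ over all frames. If $\sigma\ne0$ attains $Z$, an optimal cubic design has a frame realizing $F(\sigma(x))$ and the moduli*

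$$a=\frac\Lambda Z\frac{\|\mathbf J\sigma\|}{\sqrt{\alpha_1}},\qquad b=\frac\Lambda Z\frac{\|\mathbf L\sigma\|}{\sqrt{\alpha_2}},\qquad c=\frac\Lambda Z\frac{\|\mathbf M\sigma\|}{\sqrt{\alpha_3}}. \tag{3-3}$$

*Proof.* We may assume $f\ne0$. By scaling, $F(\tau)^2\le(\operatorname{cost}\mathbf C)\,\tau\cdot\mathbf C^{-1}\tau$. The Cauchy–Schwarz inequality then gives

$$\Big(\int_\Omega F(\tau)\,dx\Big)^2\le\Lambda\int_\Omega\tau\cdot\mathbf C^{-1}\tau\,dx. \tag{3-4}$$

The minimizing tensors in (3-1) form a compact-valued map of $\tau$ with closed graph, so there is a Borel selection $\hat{\mathbf C}(\tau)$. For $\tau\in\Sigma(\Omega)$, the design $\Lambda F(\tau)\hat{\mathbf C}(\tau)/\int_\Omega F(\tau)\,dx$ gives equality in (3-4). Thus $J=Z^2/\Lambda$, and a minimizer for $Z$ yields an optimal design.

Conversely, a finite $Y(\mathbf C)$ is always attained: writing $\tau=\mathbf C^{1/2}w$, one minimizes the $L^2$ norm of $w$ over a closed affine set. If $\mathbf C$ is optimal, this stress attains $Z$ by (3-4).

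For a fixed cubic frame,
$$\tau\cdot\mathbf C^{-1}\tau=\|\mathbf J\tau\|^2/a+\|\mathbf L\tau\|^2/b+\|\mathbf M\tau\|^2/c .$$
At unit cost its least value is $(\sqrt{\alpha_1}\|\mathbf J\tau\|+\sqrt{\alpha_2}\|\mathbf L\tau\|+\sqrt{\alpha_3}\|\mathbf M\tau\|)^2$, attained at moduli in the proportions (3-3). Since $\|\mathbf L\tau\|^2+\|\mathbf M\tau\|^2=\|\operatorname{dev}\tau\|^2$, the expression in parentheses is a concave function of $\|\mathbf M\tau\|^2$. It is therefore least at $m_-$ or $m_+$. ∎

The last step is that of [Czubacki and Lewiński 2015]. For $N=1$ one has $m_-=0$ and $m_+=\|\operatorname{dev}\tau\|^2$, and (3-2) becomes (1-2).

## 4. The dual formulation and lamination

The locking locus and its support function are

$$B=\{\varepsilon\in X\mid\varepsilon\cdot\mathbf C\varepsilon\le\operatorname{cost}\mathbf C\ \text{ for all }\mathbf C\in\mathcal H\},\qquad F_0(\tau)=\max_{\varepsilon\in B}\varepsilon\cdot\tau .$$

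The function $F_0$ is a norm. For cubic symmetry, $\varepsilon\in B$ means that in every frame

$$\|\mathbf J\varepsilon\|^2\le\alpha_1,\qquad\|\mathbf L\varepsilon\|^2\le\alpha_2,\qquad\|\mathbf M\varepsilon\|^2\le\alpha_3. \tag{4-1}$$

We have $\varepsilon\cdot\tau\le(\varepsilon\cdot\hat{\mathbf C}(\tau)\varepsilon)^{1/2}F(\tau)$, so $F_0\le F$. We also have $F(\mathbf C\varepsilon)^2\le(\operatorname{cost}\mathbf C)\,\varepsilon\cdot\mathbf C\varepsilon$, so every linear minorant of $F$ is given by an element of $B$. Hence $F_0$ is the convex envelope of $F$. The equality cases of these two inequalities show that, for $\varepsilon\in B$,

$$K(\varepsilon):=\{\tau\mid F(\tau)=\varepsilon\cdot\tau\}=\{\mathbf C\varepsilon\mid\mathbf C\in\mathcal H,\ \varepsilon\cdot\mathbf C\varepsilon=\operatorname{cost}\mathbf C\}. \tag{4-2}$$

**Theorem 2.** *For all data and all $N$,*

$$Z_0:=\inf_{\tau\in\Sigma(\Omega)}\int_\Omega F_0(\tau)\,dx=\max\{f(v)\mid v\in V(\Omega),\ \varepsilon(v)\in B\text{ a.e.}\}\le Z. \tag{4-3}$$

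*For cubic symmetry, $Z\le\gamma Z_0$ with $\gamma=\frac12\big(1+\sqrt{1+\max(\alpha_2/\alpha_3,\alpha_3/\alpha_2)}\big)$. For the trace cost, $\gamma^2<5/3$.*

*Proof.* The integral of $F_0$ is a norm on $L^1$, and its dual unit ball consists of the fields with values in $B$. Fix $\tau^0\in\Sigma(\Omega)$. By the Hahn–Banach theorem, $Z_0$ is the maximum of $\int_\Omega\varepsilon\cdot\tau^0dx$ over those $B$-valued fields which annihilate $\Sigma(\Omega)-\tau^0$. Such a field annihilates the $L^2$ orthogonal complement of $\varepsilon(H^N)$. The latter space is closed by Korn's inequality, so the field is a strain. This proves (4-3).

Let $s=\operatorname{dev}\tau$. Terms with a vanishing denominator are omitted below. Choose a frame and one of the pairs $(\mathbf P,\alpha)=(\mathbf L,\alpha_2),(\mathbf M,\alpha_3)$ so as to maximize $\rho=\|\mathbf Ps\|/\sqrt\alpha$. Then $\sqrt{\alpha_1}\,\mathbf J\tau/\|\mathbf J\tau\|+s/\rho\in B$, whence
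$$F_0(\tau)\ge\sqrt{\alpha_1}\|\mathbf J\tau\|+\|s\|^2/\rho .$$
Write $\|\mathbf Ps\|=\|s\|\cos\psi$, and let $\alpha'$ be the other of the weights $\alpha_2,\alpha_3$. The chosen frame gives

$$F(\tau)\le\sqrt{\alpha_1}\|\mathbf J\tau\|+\frac{\|s\|^2}{\rho}\Big(\cos^2\psi+\sqrt{\alpha'/\alpha}\,\sin\psi\cos\psi\Big)\le\gamma F_0(\tau).\qquad∎$$

The value $Z$ may equal $Z_0$ even when $F$ is not convex, because stresses can oscillate. The admissible jumps form the wave cone

$$\mathcal W=\{\eta\in X\mid \text{there is }\xi\ne0\text{ with }\eta_k\xi=0\text{ for all }k\}.$$

Put

$$\mathcal RF(\tau)=\inf\{\theta F(\tau+(1-\theta)\eta)+(1-\theta)F(\tau-\theta\eta)\mid 0<\theta<1,\ \eta\in\mathcal W\},$$

and let $F_\infty$ be the decreasing limit of the iterates $\mathcal R^jF$. All these functions are positively homogeneous and have the Lipschitz bound of $F$. Moreover $F_0\le F_\infty\le F$, and $F_\infty$ is convex along the directions of $\mathcal W$. Consequently

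$$F_\infty(\tau+\eta)\le F_\infty(\tau)+F_\infty(\eta)\quad\text{if }\eta\in\mathcal W,\text{ or if }y\tau-y'\eta\in\mathcal W\text{ for some }y,y'>0. \tag{4-4}$$

In the first case, write $\tau+\eta=(1-\theta)\tau+\theta(\tau+\eta/\theta)$ and let $\theta\to0$. In the second, use the endpoints $\tau/\theta$ and $\eta/(1-\theta)$ with $\theta=y'/(y+y')$.

The next lemma is a standard relaxation argument; compare [Fonseca and Müller 1999].

**Lemma 1.** *Replacing $F$ by $F_\infty$ in the integral in (3-1) does not change $Z$.*

*Proof.* By iteration and dominated convergence it suffices to treat one application of $\mathcal R$. Approximate $\tau\in\Sigma(\Omega)$ in $L^1$ by a field $\bar\tau$ which is constant on finitely many disjoint cubes in $\Omega$ and zero elsewhere. On one cube $U$ choose $\theta,\eta$ nearly optimal for $\mathcal RF(\bar\tau)$, and a unit vector $\xi$ with $\eta_k\xi=0$.

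For $\psi\in W^{2,\infty}$ with compact support in $U$, the symmetric fields

$$\phi_k=(\partial_\xi^2\psi)\,\eta_k-2\,\xi\odot(\eta_k\nabla\partial_\xi\psi)+(\eta_k\cdot\nabla^2\psi)\,\xi\otimes\xi$$

are divergence free. Let $h$ be periodic, with $h''=1-\theta$ on a fraction $\theta$ of the period and $h''=-\theta$ on the rest. Take $\psi=j^{-2}\chi(x)h(j\xi\cdot x)$, where $0\le\chi\le1$ is a smooth cutoff. Then $\phi=\chi h''(j\xi\cdot x)\eta+O(1/j)$.

As $j\to\infty$ and then $\chi\uparrow1$, the mean of $F(\bar\tau+\phi)$ over $U$ tends to $\theta F(\bar\tau+(1-\theta)\eta)+(1-\theta)F(\bar\tau-\theta\eta)$. Do this on each cube. The field $\tau+\phi$ is admissible, and the errors caused by exchanging $\tau$ and $\bar\tau$ are at most a constant times $\|\tau-\bar\tau\|_{L^1}$. ∎

## 5. Convex reduction for bodies of revolution

We first study systems of tensors having a common principal direction, taken as $e_3$. Put $p=\sqrt{3/2}\operatorname{dev}(e_3\otimes e_3)$. Let $Q$ be the plane of deviators annihilating $e_3$, and $\mathbf P$ the orthogonal projection onto $Q$. A system $\tau$ of this kind satisfies

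$$\operatorname{dev}\tau_k=t_kp+q_k,\qquad q_k\in Q. \tag{5-1}$$

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $\sum_kq_k\otimes q_k$ on $Q$, and $u_1,u_2$ corresponding orthonormal eigentensors.

For an arbitrary frame define

$$w_i=(n_i\cdot e_3)^2,\quad E=\sum_{i<j}w_iw_j,\quad\Delta=w_1w_2w_3,\quad D=\sum_iw_i\,n_i\otimes n_i .$$

Let $\mu_1\ge\mu_2\ge0$ be the eigenvalues of the compression of $D$ to the plane $e_3^\perp$. Its trace is $1-\sum w_i^2$ and its determinant is $e_3\cdot(\operatorname{adj}D)e_3$. Since $\sum w_i=1$,

$$\mu_1+\mu_2=2E,\qquad\mu_1\mu_2=3\Delta. \tag{5-2}$$

Set $g=\mathbf{PL}p$, and let $\mathbf A$ be the operator $\mathbf{PLP}$ on $Q$. We have
$$\mathbf L(e_3\otimes e_3)=e_3\otimes e_3-D,\quad \|\mathbf PD\|^2=\tfrac12(\mu_1-\mu_2)^2,\quad \|\mathbf P(n_i\otimes n_i)\|^2=\tfrac12(1-w_i)^2 .$$
It follows that

$$p\cdot\mathbf Lp=3E,\qquad\|g\|^2=3E^2-9\Delta,\qquad\operatorname{tr}\mathbf A=1+E. \tag{5-3}$$

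**Lemma 2.** *For a system (5-1), $m_+(\tau)=|t|^2+\lambda_1$. Moreover, $\|\mathbf L\tau\|^2\le\frac32m_+(\tau)$ in every frame.*

*Proof.* By (5-3),

$$\|\mathbf L\tau_k\|^2=3Et_k^2+2t_k\,g\cdot q_k+q_k\cdot\mathbf Aq_k .$$

Minimization in $t_k$ bounds this below by $q_k\cdot\mathbf A'q_k$, where $\mathbf A'=\mathbf A-g\otimes g/(3E)$ is positive semidefinite and has trace $1+3\Delta/E\ge1$. If $E=0$, then $g=0$ and we take $\mathbf A'=\mathbf A$. Summing over $k$ gives $\|\mathbf L\tau\|^2\ge\lambda_2$, that is, $\|\mathbf M\tau\|^2\le|t|^2+\lambda_1$. Equality holds in the eigenframe of $u_1$.

Since $3E\le1$, we also have

$$\|\mathbf L\tau_k\|^2\le\tfrac32t_k^2+q_k\cdot\mathbf A''q_k,\qquad\mathbf A''=\mathbf A+\frac{g\otimes g}{3/2-3E}.$$

By (5-3), the inequality $\operatorname{tr}\mathbf A''\le\frac32$ is equivalent to $4E\le1+12\Delta$. This follows from Schur's inequality, which for nonnegative $w_i$ of sum one reads $4E\le1+9\Delta$. Summing over $k$ gives $\|\mathbf L\tau\|^2\le\frac32(|t|^2+\lambda_1)$. ∎

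Thus, if $2\alpha_2\ge3\alpha_3$, a system of strains with a common principal direction lies in $B$ exactly when

$$\sum_k(\operatorname{tr}\varepsilon_k)^2\le3\alpha_1,\qquad|t(\varepsilon)|^2+\lambda_1(\varepsilon)\le\alpha_3. \tag{5-4}$$

**Lemma 3.** *If $2\alpha_2\ge3\alpha_3$ and the $\tau_k$ have a common principal direction, then $F_0(\tau)=F_\infty(\tau)=\Phi(\tau)$.*

*Proof.* Put $s_j=\sqrt{\lambda_j}$ and $\varrho^2=|t|^2+(s_1+s_2)^2$. The tensors $I$ and $p$ commute with $Q$, and $\|u_1u_2-u_2u_1\|^2=2$. The Cauchy–Binet formula therefore gives $\sum_{k,l}\|\tau_k\tau_l-\tau_l\tau_k\|^2=4\lambda_1\lambda_2$. Hence
$$\Phi(\tau)=\sqrt{\alpha_1}\|\mathbf J\tau\|+\sqrt{\alpha_3}\,\varrho .$$

Write $q_k=\sum_js_j\beta_{jk}u_j$. The sum runs over those $j$ with $s_j>0$, and the vectors $\beta_j\in\mathbb R^N$ are orthonormal. Omitting terms with zero denominator, define

$$\varepsilon_k=\sqrt{\alpha_1}\frac{\mathbf J\tau_k}{\|\mathbf J\tau\|}+\frac{\sqrt{\alpha_3}}{\varrho}\Big(t_kp+(s_1+s_2)\sum_j\beta_{jk}u_j\Big).$$

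This strain satisfies (5-4), and $\varepsilon\cdot\tau=\Phi(\tau)$. So $F_0(\tau)\ge\Phi(\tau)$.

If $s_2=0$, all $\tau_k$ are diagonal in one frame, and $F(\tau)\le\Phi(\tau)$. Otherwise put

$$\tau_k^{(j)}=\tau_k-q_k+(s_1+s_2)\beta_{jk}u_j,\qquad\theta_j=\frac{s_j}{s_1+s_2}.$$

Then $\tau=\theta_1\tau^{(1)}+\theta_2\tau^{(2)}$, and each component of $\tau^{(1)}-\tau^{(2)}$ annihilates $e_3$. The system $\tau^{(j)}$ is diagonal in the eigenframe of $u_j$, and $\|\operatorname{dev}\tau^{(j)}\|=\varrho$. Hence $F(\tau^{(j)})\le\Phi(\tau)$, and so $F_\infty(\tau)\le\Phi(\tau)$. ∎

The two layers in this proof consist of the same cubic material, with $b=0$. Their frames differ by a rotation through $45^\circ$ about the layer normal.

Call the data *axisymmetric without torsion* if $\Omega$, $\Gamma_2$ and each $f_k$ are invariant under the group $\mathcal O$ of all orthogonal maps fixing a given axis pointwise. This group contains the reflections in the meridian planes. Therefore the circumferential vector $e_\theta$ is a principal direction of every $\mathcal O$-invariant symmetric tensor field.

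**Theorem 3.** *Let $2\alpha_2\ge3\alpha_3$, let $N$ be arbitrary, and let the data be axisymmetric without torsion. Then the cubic design problem has the value $J=Z_0^2/\Lambda$, and*

$$Z=Z_0=\inf\Big\{\int_\Omega\Phi(\tau)\,dx\ \Big|\ \tau\in\Sigma(\Omega),\ \tau\text{ is }\mathcal O\text{-invariant}\Big\}. \tag{5-5}$$

*This problem is convex. Its value is the maximum of $f(v)$ over the invariant $v\in V(\Omega)$ whose strains satisfy (5-4), with $e_\theta$ as the common direction. If $2\alpha_2<3\alpha_3$, then $Z$ is strictly less than the infimum in (5-5) for some data of this kind with $N=2$.*

*Proof.* Averaging over $\mathcal O$ preserves $\Sigma(\Omega)$. It does not increase $\int_\Omega F_0\,dx$, because $F_0$ is convex and isotropic. So $Z_0$ may be computed over invariant fields. On these fields $F_0=F_\infty=\Phi$ by Lemma 3, and Lemma 1 gives $Z\le Z_0$. This proves (5-5). Averaging a maximizer in (4-3) proves the dual statement.

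For the last assertion let $\Omega$ be a hollow cylinder, with coordinates $(r,\theta,z)$ and $\Gamma_2=\emptyset$. Put $f(v)=\int_\Omega\sigma\cdot\varepsilon(v)\,dx$, where

$$\sigma=(e_\theta\otimes e_\theta-e_z\otimes e_z,\ 2e_r\odot e_z).$$

Both tensors have zero diagonal in the frame $e_r,(e_\theta\pm e_z)/\sqrt2$. Hence $Z\le2\sqrt{\alpha_2}\,|\Omega|$.

The displacements $v=(re_r-2ze_z,\ 3re_z)$ have traceless strains with $|t|^2=3/2$ and $\lambda_1=9/2$, and $f(v)=6|\Omega|$. The function $\Phi$ does not depend on $\alpha_2$. Thus Lemma 3, applied with a large $\alpha_2$, gives $\Phi(\tau)\ge\sqrt{\alpha_3/6}\;\tau\cdot\varepsilon(v)$ for invariant $\tau$. The infimum in (5-5) is therefore at least $\sqrt{6\alpha_3}\,|\Omega|$, which exceeds $2\sqrt{\alpha_2}\,|\Omega|$. ∎

## 6. The question of a convex reduction for general data

Suppose that $Z=Z(f)$ were the infimum over $\Sigma(\Omega)$ of the integral of a fixed norm, or the supremum of $f(v)$ under a fixed locking condition. Then $Z$ would be subadditive in $f$. We show that it is not.

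In this section $\Gamma_2=\emptyset$. For a constant $\sigma\in X$ let $f^\sigma(v)=\int_\Omega\sigma\cdot\varepsilon(v)\,dx$. This is the work of the tractions $\sigma_k\nu$, with $\nu$ the outer normal. Affine test fields show that every admissible stress has mean $\sigma$. Hence, for $\varepsilon\in B$,

$$Z(f^\sigma)\ge|\Omega|\,\varepsilon\cdot\sigma,\quad\text{with equality if }\sigma\in K(\varepsilon). \tag{6-1}$$

The following lemma holds for each cone of Section 2. Its proof uses the elliptic method of [De Philippis et al. 2018] for the two-state problem. It relies on the Hörmander–Mikhlin theorem: a Fourier multiplier which is smooth away from the origin and homogeneous of degree zero is of weak type $(1,1)$ [Grafakos 2014, Theorem 6.2.7].

**Lemma 4.** *Let $\varepsilon\in B$, and suppose that $K(\varepsilon)$ is the union of the rays through two linearly independent systems $\sigma^+,\sigma^-$ whose span meets $\mathcal W$ only at zero. Then*

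$$Z(f^{\sigma^+}+f^{\sigma^-})>Z(f^{\sigma^+})+Z(f^{\sigma^-}). \tag{6-2}$$

*Proof.* Let $\sigma=\sigma^++\sigma^-$ and $G(\tau)=F(\tau)-\varepsilon\cdot\tau\ge0$. If (6-2) fails, then by (6-1) there are stresses $\tau^j$, admissible for $f^\sigma$ and bounded in $L^1$, with $\int_\Omega G(\tau^j)\,dx\to0$.

Let $\Pi$ be the projection onto the orthogonal complement of the span of $\sigma^\pm$. It vanishes wherever $G$ does. By homogeneity and compactness, for each $\delta>0$ there is $C_\delta$ with $\|\Pi\tau\|\le\delta\|\tau\|+C_\delta G(\tau)$. Hence $\Pi\tau^j\to0$ in $L^1$.

Extend $\phi^j=\tau^j-\sigma$ by zero. It is divergence free in $\mathbb R^3$. Put $T(\xi)\eta=(\eta_k\xi/|\xi|)_k$. By the hypothesis on $\mathcal W$, the operator $\Pi+T(\xi)^*T(\xi)$ is positive definite for all $\xi\ne0$. Thus

$$\hat\phi^j(\xi)=\big(\Pi+T(\xi)^*T(\xi)\big)^{-1}\Pi\hat\phi^j(\xi).$$

The multiplier theorem, applied first to mollifications of $\phi^j$, gives
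$$|\{\|\phi^j\|>t\}|\le Ct^{-1}\|\Pi\phi^j\|_{L^1}\qquad(t>0).$$
So $\tau^j\to\sigma$ in measure, and Fatou's lemma yields $G(\sigma)=0$. This is a contradiction, since $\sigma$ lies on neither ray. ∎

To apply the lemma we need a function of the frame with exactly two maxima. Put $\mathsf c=\sqrt{26/27}$ and $\mathsf s=\sqrt{1/27}$, and define two frames by

$$n_1^\pm=\frac{h^\pm+e_1}{\sqrt2},\quad n_2^\pm=\frac{h^\pm-e_1}{\sqrt2},\quad n_3^\pm=\mathsf se_3\mp\mathsf ce_2,\qquad\text{where } h^\pm=\mathsf ce_3\pm\mathsf se_2. \tag{6-3}$$

**Lemma 5.** *With $D_{jj}=e_j\cdot De_j$, every frame satisfies $25D_{11}+9D_{22}\le338/27$. Equality holds exactly for the frames (6-3).*

*Proof.* By interlacing, $\mu_1$ lies between the two largest $w_i$. With (5-2) this gives

$$0\ge\prod_i(\mu_1-w_i)=\tfrac16\mu_1(6\mu_1^2-3\mu_1+\mu_2).$$

So $\mu_2\le3\mu_1-6\mu_1^2$, which also holds if $\mu_1=0$. Therefore

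$$25D_{11}+9D_{22}\le25\mu_1+9\mu_2\le52\mu_1-54\mu_1^2\le338/27 .$$

Equality means that $\mu_1=13/27$, $\mu_2=13/243$, and $e_1$ is the eigenvector of the compression for $\mu_1$. By (5-2), the first two conditions say that $w=(13,13,1)/27$ up to order. With suitable signs, $e_3=\mathsf c(n_1+n_2)/\sqrt2+\mathsf sn_3$, and the eigenvector for $\mu_1$ is $(n_1-n_2)/\sqrt2$. This is (6-3). ∎

**Theorem 4.** *For cubic symmetry with any positive weights, any $N\ge2$ and any $\Omega$, with $\Gamma_2=\emptyset$, there are $\sigma^\pm\in X$ satisfying (6-2). In particular $Z>Z_0$ for the load $f^{\sigma^++\sigma^-}$, and no norm or locking locus represents $Z$ for all loads.*

*Proof.* We construct $\varepsilon$ for $N=2$; for larger $N$ append zero components. Once $\sigma^\pm$ are found, we consider

$$\eta=\tfrac12(y_1+y_2)\sigma^++\tfrac12(y_1-y_2)\sigma^-,\qquad(y_1,y_2)\ne0,$$

and show that $\eta\notin\mathcal W$. This also proves linear independence, so Lemma 4 applies.

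*Case 1: $\alpha_2/\alpha_3\ge34/25$.* Take $\varepsilon=(10\,e_1\odot e_3,\ 6\,e_2\odot e_3)$. Then $\mathbf J\varepsilon=0$ and

$$\|\mathbf M\varepsilon\|^2=4(25D_{11}+9D_{22})\le\frac{1352}{27},\qquad\|\mathbf L\varepsilon\|^2\le\|\varepsilon\|^2=68<\frac{34}{25}\cdot\frac{1352}{27}.$$

The positive multiple of $\varepsilon$ with $m_+=\alpha_3$ lies in $B$. For it, only the third constraint in (4-1) is active, and only in the frames (6-3). By (4-2) its contact set $K$ consists of the rays through

$$\sigma^\pm=\mathbf M^\pm\varepsilon=\big(10\mathsf c\;e_1\odot h^\pm,\ \ \pm3\mathsf{sc}\,(I-3n_3^\pm\otimes n_3^\pm)\big).$$

The kernel of $\eta_1=10\mathsf c\,e_1\odot(y_1\mathsf ce_3+y_2\mathsf se_2)$ is spanned by $\xi=-y_1\mathsf ce_2+y_2\mathsf se_3$. But

$$\eta_2\xi=3\mathsf{sc}\Big(2\mathsf c\,y_1y_2\,e_2+\frac{\mathsf s}9(8y_2^2-26y_1^2)\,e_3\Big)\ne0 .$$

*Case 2: $\alpha_2/\alpha_3<34/25$.* Take

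$$\varepsilon=\big(e_2\otimes e_2-e_1\otimes e_1+\tfrac14\operatorname{dev}(e_3\otimes e_3),\ \ 2e_1\odot e_2\big).$$

Lemma 2 gives $m_+(\varepsilon)=49/24$. By (5-3) and $2E=D_{11}+D_{22}$,

$$\|\mathbf L\varepsilon\|^2=2(1+E)+\tfrac18E+\tfrac12(D_{11}-D_{22})=2+\tfrac1{16}(25D_{11}+9D_{22}).$$

The maximum of this expression is $\frac{601}{216}>\frac{34}{25}\cdot\frac{49}{24}$. Take the positive multiple of $\varepsilon$ for which the maximum equals $\alpha_2$. It lies in $B$, and only the second constraint in (4-1) is active, again only in the frames (6-3). Since $n_3^\pm\cdot\varepsilon_1n_3^\pm=8/9$, the two rays pass through

$$\sigma^\pm=\mathbf L^\pm\varepsilon=\big(\varepsilon_1-\tfrac43\operatorname{dev}(n_3^\pm\otimes n_3^\pm),\ \ 2\mathsf c\;e_1\odot(\mathsf ce_2\mp\mathsf se_3)\big).$$

The kernel of $\eta_2$ is spanned by $\xi=y_2\mathsf se_2+y_1\mathsf ce_3$. But

$$e_3\cdot\eta_1\xi=\mathsf c\big(\tfrac{91}{162}y_1^2+\tfrac43\mathsf s^2y_2^2\big)>0 .\qquad∎$$

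**Remark 1.** Multiple loads can remove the degeneracy of the optimal material. Take the trace cost and $\varepsilon_k=\sqrt3\,e_3\odot e_k$ for $k=1,2,3$. In every frame the left sides of (4-1) equal $1,3,2$. So $\mathbf C\varepsilon\in K(\varepsilon)$ for every cubic $\mathbf C$. By (6-1), *every* nonzero cubic tensor $\mathbf C$, in particular every nonsingular one, is an optimal homogeneous design for the three loads $f^{\mathbf C\varepsilon}$ at the cost $\Lambda=|\Omega|\operatorname{tr}\mathbf C$.

## 7. Comparison with the other symmetry classes

From now on the cost is the trace. Let $J_{\rm tri}$ be the optimal value for arbitrary anisotropy.

**Theorem 5.** *Let $N\ge2$. For each symmetry class and all data, $J_{\rm tri}\le J\le\kappa J_{\rm tri}$, with $\kappa$ as in the table. Each constant is attained for some data. Where the last column reads "no", (6-2) holds for some tractions on every $\Omega$ with $\Gamma_2=\emptyset$.*

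| Class | $\kappa$ | $Z=Z_0$ for all data |
|---|---|---|
| triclinic, monoclinic, orthotropic | $1$ | yes |
| tetragonal | $5/4$ | no |
| trigonal, transversely isotropic | $4/3$ | no |
| cubic | $3$ | no |
| isotropic | $6$ | yes |

The entries "yes" for the triclinic and isotropic classes are the known results cited in Section 1.

*Proof.* Call a tensor *axial* if it has the form $yI+y'n\otimes n$. Call it a *pure shear* if it is traceless and singular. For the tetragonal, trigonal and transversely isotropic groups, each irreducible invariant subspace of $\mathbb E_s^2$ is of one of three kinds:

- a line of tensors which are axial about the main axis;
- a line of pure shears, in the tetragonal case only;
- a plane of deviators.

The tensor $\sigma\otimes\sigma$ is always orthotropic. It belongs to these three classes if $\sigma$ is axial, and to the tetragonal class if $\sigma$ is a pure shear. Whenever $\sigma\otimes\sigma\in\mathcal H$, we have $F(\sigma)\le\|\sigma\|$.

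*Step 1: a single tensor satisfies $F_\infty(\sigma)\le\sqrt\kappa\|\sigma\|$.* This is now clear for $\kappa=1$. For the cubic and isotropic classes,
$$F(\sigma)\le\|\mathbf J\sigma\|+\sqrt{\kappa-1}\,\|\operatorname{dev}\sigma\|\le\sqrt\kappa\|\sigma\| .$$

For the other three classes, order the eigenvalues decreasingly and write

$$\sigma=h\frac I{\sqrt3}+xu+yu',\qquad u=\frac{\operatorname{diag}(1,0,-1)}{\sqrt2},\quad u'=\frac{\operatorname{diag}(1,-2,1)}{\sqrt6},\quad x\ge\sqrt3|y| .$$

We claim that

$$F_\infty(\sigma)\le\sqrt{h^2+\tfrac43x^2}. \tag{7-1}$$

Put $r_\pm=x/\sqrt3\pm y\ge0$. If one of these vanishes, $\sigma$ is axial and the right side of (7-1) is $\|\sigma\|$. Otherwise $\sigma=\sigma^++\sigma^-$, where

$$\sigma^\pm=r_\pm\Big(d^\pm+\frac{h}{2x}I\Big),\qquad d^+=\frac{\operatorname{diag}(2,-1,-1)}{\sqrt6},\quad d^-=\frac{\operatorname{diag}(1,1,-2)}{\sqrt6}.$$

These two tensors are axial, and the sum of their norms is the right side of (7-1). Their first diagonal entries are both positive if $h\ge0$, and their third entries are both negative if $h\le0$. So a difference of positive multiples of them is singular, and (4-4) proves (7-1). This gives the constant $4/3$.

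In the tetragonal case put $\varrho^2=h^2+y^2$ and $x_0^2=\frac94h^2+3y^2$, so that $\frac32\varrho\le x_0\le\sqrt3\varrho$. If $x\le x_0$, then $h^2+\frac43x^2\le\frac54(\varrho^2+x^2)=\frac54\|\sigma\|^2$. If $x>x_0$, split off the singular tensor $(x-x_0)u$ by (4-4) and apply (7-1) to the rest:

$$F_\infty(\sigma)\le2\varrho+x-x_0\le x+\tfrac12\varrho\le\sqrt{5/4}\,\|\sigma\| .$$

*Step 2: systems of tensors.* Let $\mathbf C$ of trace one be optimal for $\tau\in X$ in the triclinic version of (3-1). Then $\tau=\mathbf C\varepsilon$ for some $\varepsilon$, and $F_{\rm tri}(\tau)^2=\varepsilon\cdot\mathbf C\varepsilon$. Write $\mathbf C=\sum_i\omega_i\otimes\omega_i$.

This sum is unchanged when a pair $(\omega_1,\omega_i)$ is replaced by
$$(\omega_1\cos\psi+\omega_i\sin\psi,\ \ \omega_i\cos\psi-\omega_1\sin\psi).$$
The determinant of the second tensor takes opposite values at $\psi=0$ and $\psi=\pi$. We may therefore arrange that all $\omega_i$ with $i\ge2$ are singular. Superposition of rank one materials, and thin walls carrying singular stresses, are ideas from [Milton and Cherkaev 1995; Milton et al. 2017].

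Put $\beta_{ik}=\omega_i\cdot\varepsilon_k$ and $\tau^{(i)}=(\beta_{ik}\omega_i)_k$. Then $\tau=\sum_i\tau^{(i)}$, and $\tau^{(i)}\in\mathcal W$ for $i\ge2$. The map $\sigma\mapsto(\beta_{ik}\sigma)_k$ multiplies $F$ by $|\beta_i|$ and sends singular tensors into $\mathcal W$. Hence $F_\infty(\tau^{(i)})\le|\beta_i|F_\infty(\omega_i)$. By (4-4) and Step 1,

$$F_\infty(\tau)\le\sqrt\kappa\sum_i\|\omega_i\|\,|\beta_i|\le\sqrt\kappa\,(\operatorname{tr}\mathbf C)^{1/2}(\varepsilon\cdot\mathbf C\varepsilon)^{1/2}=\sqrt\kappa\,F_{\rm tri}(\tau).$$

Lemma 1 and Theorem 1 give $J\le\kappa J_{\rm tri}$. The inequality $J_{\rm tri}\le J$ follows from the inclusion of the cones.

*Step 3: sharpness.* Only $\kappa>1$ needs proof. Take $\sigma=hI/\sqrt3+\sqrt{1-h^2}\,u$, with $h^2=\frac15,\ 0,\ \frac13,\ \frac16$ for $\kappa=\frac54,\ \frac43,\ 3,\ 6$ respectively.

Each $\mathbf C\in\mathcal H$ is a nonnegative combination of projections $\mathbf P_U$ onto irreducible subspaces $U$. For the ratio $\|\mathbf P_U\sigma\|^2/\dim U$ we have the following upper bounds:

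- $h^2$ if $U=\mathbb RI$;
- $h^2+\frac34(1-h^2)$ if $U$ is any axial line, because $\frac32(n\cdot un)^2\le\frac34$;
- $(1-h^2)/\dim U$ if $U$ consists of deviators.

In the cubic class the subspaces are $\mathbb RI$ and deviatoric ones of dimensions 2 and 3. In the isotropic class they are $\mathbb RI$ and the deviators. In every case the ratio is at most $1/\kappa$, so $\sqrt\kappa\,(\sigma,0,\dots,0)\in B$. For the tractions generated by $(\sigma,0,\dots,0)$, formula (6-1) gives $Z\ge\sqrt\kappa\,|\Omega|$, while $Z_{\rm tri}\le|\Omega|$.

*Step 4: the last column.* For the triclinic and isotropic classes $F$ is a norm, so $F=F_0$. The monoclinic and orthotropic cones contain all tensors $\sigma\otimes\sigma$, so they have the triclinic locus $B$. By Step 2 they also have the triclinic value of $Z$. The cubic class is covered by Theorem 4.

For the remaining three classes, let $U$ be spanned by $\omega=I+n\otimes n$ and $\omega'=I+2n'\otimes n'$, where $n,n'$ are unit vectors with $(n\cdot n')^2=\frac12$. A combination of $\omega$ and $\omega'$ with both coefficients nonzero has three distinct eigenvalues, since $n,n'$ are neither parallel nor orthogonal. The traceless elements of $U$ are the multiples of $5\omega-4\omega'$, whose determinant is $-22$. Hence the only irreducible subspaces which can lie in $U$ are $\mathbb R\omega$ and $\mathbb R\omega'$, and they require different main axes.

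Let $\varepsilon$ be an orthonormal basis of $U$, completed by zeros. Then $\varepsilon\cdot\mathbf C\varepsilon\le\operatorname{tr}\mathbf C$, with equality exactly when the range of $\mathbf C$ lies in $U$. This range is invariant under the symmetry group of $\mathbf C$. So equality holds in $\mathcal H$ exactly for the nonnegative multiples of $\omega\otimes\omega$ and of $\omega'\otimes\omega'$.

By (4-2), $K(\varepsilon)$ consists of the rays through $(\beta_k\omega)_k$ and $(\beta_k'\omega')_k$. Here $\beta,\beta'$ are the coordinate vectors of $\omega,\omega'$, and they are linearly independent. If a combination of the two systems with coefficients $y,y'$ annihilates $\xi\ne0$, then $y\,\omega\xi=y'\omega'\xi=0$. Both tensors are positive definite, so $y=y'=0$. Lemma 4 applies. ∎

## 8. Final remarks

For several loads the cubic design problem remains equivalent to a stress problem of linear growth, but the integrand (3-2) is no longer convex. For axisymmetric data without torsion and $2\alpha_2\ge3\alpha_3$, a laminate of two orientations restores convexity and leads to (1-3). For general data no arrangement of cubic material restores it, although for the trace cost the dual problem still determines the optimal compliance within a factor less than $5/3$.

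Two questions are left open: a closed form of the relaxed cubic integrand for stresses with no common principal direction, and the best value of the factor $\gamma$ in Theorem 2.
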